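# When geometric quantiles rank risks backwards: sharp reversal levels in multivariate location–scale models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Conditional geometric quantiles have been proposed as a multivariate value-at-risk. As their level tends to one, they are known to become smallest in the direction of largest variance, but this limit does not tell us whether the levels used in practice are affected. We locate the reversal. For any elliptical law, the geometric quantile along a principal axis is an ordinary quantile of an explicit scale mixture. In a class containing the Gaussian and Student laws, two axes of unequal scale change order exactly once if the mean is finite, and never otherwise. For Gaussian laws, in every dimension and for every covariance matrix, the most volatile axis is ranked first at all levels up to 90.82%, and the whole ranking is reversed at all levels from 95.18% on. Both thresholds are given exactly and are optimal. Finally, for equicorrelated Gaussian losses, the geometric value-at-risk at any level of at least 97.5% strictly decreases as the correlation increases.

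**Keywords:** geometric quantiles; elliptical distributions; value-at-risk; total positivity.

## 1. Introduction

A vector-valued risk measure is useful only if it responds sensibly to volatility and to dependence. Rai, Roy, Dattner and Deb (2026) study the stochastic regression model

$$
\mathbf Y_t=\mu(\mathbf X_t)+\Sigma^{1/2}(\mathbf X_t)\,\mathbf e_t,\qquad \mathbf Y_t\in\mathbb R^p, \tag{1}
$$

and estimate its drift, its volatility matrix and its conditional geometric quantiles. They consider levels such as 90% and 95%, and use the quantiles to compute value-at-risk. One of their motivations is that a multivariate quantile should register the stronger dependence between assets in a crisis.

Model (1) puts the volatility matrix and the geometric quantile side by side, which raises the question of this paper. *At such levels, does the geometric quantile order risks as the volatility matrix does, and does it move outward when dependence strengthens?*

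Affine equivariance would give an immediate answer. However, geometric quantiles are equivariant under translations, rotations and a common change of scale, and not under general linear maps. Indeed, Girard and Stupfler (2017) proved that the order is reversed in the limit of extreme levels. That result leaves open whether the reversal begins at 90% or at 99.99%, whether the order changes once or many times, and how all this depends on $p$ and $\Sigma$.

We make three contributions. First, we give an exact formula for the geometric quantiles of an elliptical law along its principal axes, and use it to show that each pair of axes has at most one reversal level. Second, for Gaussian innovations we find the optimal window for the reversal of the leading axis. It runs from 90.82% to 95.18%, whatever the dimension and the covariance. Third, we prove that at levels of 97.5% and above, stronger Gaussian dependence lowers the geometric value-at-risk.

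Section 2 reviews earlier work. Section 3 states the results, Section 4 applies them to two assets, and Section 5 concludes. The proofs are in the Appendix.

## 2. Literature Review

Geometric quantiles were introduced by Chaudhuri (1996) and studied further by Koltchinskii (1997) and Konen and Paindaveine (2022). Kernel estimators of their conditional versions are treated by Chowdhury and Chaudhuri (2019) and Rai et al. (2026). Herrmann, Hofert and Mailhot (2018) use them as a geometric value-at-risk, and observe numerically that it is more conservative than the univariate one.

The closest earlier result is due to Girard and Stupfler (2017). For a law with finite covariance matrix $\Sigma$ and a unit vector $\mathbf v$, the geometric quantile $Q$ satisfies

$$
(1-r)\,\|Q(r\mathbf v)\|^2\longrightarrow \tfrac12\left(\operatorname{tr}\Sigma-\mathbf v^\top\Sigma\mathbf v\right)\qquad\text{as } r\uparrow1 .
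$$

The discovery of the reversal is theirs. Girard and Stupfler (2015) treat regularly varying laws, and Paindaveine and Virta (2021) study extreme quantiles under minimal assumptions. Singha, Kratz and Vadlamani (2026) obtain the next term of the expansion, together with general bounds on the norm. Their bounds do not depend on the direction, so they do not compare two directions at a fixed level. Hallin and Konen (2024) compare contours at fixed levels by simulation, noting that formulas are unavailable outside special cases such as spherical laws. We know of no earlier result that locates the reversal or proves its uniqueness.

Turning to explicit formulas, Möttönen, Oja and Tienari (1997) computed the spatial rank function of spherical normal and Student laws. Dürre, Tyler and Vogel (2016) expressed the eigenvalues of the spatial sign covariance matrix of an elliptical law as one-dimensional integrals, with products similar to (4) below. Our proofs use three classical tools: the representation of a unit vector as a Gaussian average of signs, the variation-diminishing principle (Karlin, 1968), and Sonin's method of bounding solutions of a differential equation (Szegő, 1975).

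## 3. Methodology

Throughout, $p\ge2$ and $\|\cdot\|$ is the Euclidean norm. We write $\Phi$ and $\phi$ for the standard normal distribution function and density, and $I_0,I_1,K_0$ for the modified Bessel functions.

### 3.1. Mathematical framework

In (1), let the innovation be independent of the covariate and spherically symmetric, with no atom at the origin. We fix a value of the covariate and drop it from the notation. The conditional law of the response is then that of

$$
\mathbf Y=\mu+\Sigma^{1/2}\mathbf e .
$$

Let $\lambda_1\ge\dots\ge\lambda_p>0$ be the eigenvalues of $\Sigma$, with orthonormal eigenvectors $\mathbf v_1,\dots,\mathbf v_p$. Let $e_1$ be the first coordinate of $\mathbf e$.

For $\|\mathbf u\|<1$, the geometric quantile $Q(\mathbf u)$ minimizes $\mathbb E[\|\mathbf Y-\mathbf q\|-\|\mathbf Y\|]-\langle\mathbf u,\mathbf q\rangle$ over $\mathbf q$. For a law that has no atoms and is not supported on a line, as is the case here, it is the unique solution of

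$$
\mathbb E\,\frac{\mathbf q-\mathbf Y}{\|\mathbf q-\mathbf Y\|}=\mathbf u \tag{2}
$$

(Konen and Paindaveine, 2022, Theorem 6.2). As usual, the index norm $r=\|\mathbf u\|$ corresponds to the confidence level

$$
\tau=(1+r)/2 .
$$

In dimension one, this convention gives the ordinary $\tau$-quantile.

By symmetry, $Q(r\mathbf v_i)=\mu+q_i(r)\mathbf v_i$ for a scalar $q_i(r)$. These scalars are the semi-axes of the quantile region of order $r$. If $\lambda_i>\lambda_j$, we call the pair $(i,j)$ *correctly ranked* at $r$ when $q_i(r)>q_j(r)$, and *reversed* when $q_i(r)<q_j(r)$. Ordinary quantiles of the principal portfolios $\langle\mathbf v_i,\mathbf Y-\mu\rangle$ rank every such pair correctly at every level above one half.

### 3.2. Exact representation and uniqueness of the reversal

Our first result needs no moment assumption.

**Theorem 1.** *Let $V_i$ be independent of $\mathbf e$, with*

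$$
\mathbb P(V_i\le\lambda_i+y)=\prod_{l\ne i}\left(1+\frac{\lambda_l}{y}\right)^{-1/2},\qquad y>0. \tag{3}
$$

*Then $q_i(r)$ is the ordinary $(1+r)/2$-quantile of $e_1\sqrt{V_i}$. Moreover, for every $i$,*

$$
\int_0^1q_i(r)\,dr=\mathbb E\|\mathbf Y-\mu\| .
$$

The geometric quantile thus replaces $\lambda_i$ by a larger random quantity $V_i$, and the excess is determined by the *other* eigenvalues. The integral identity shows that all the curves $q_i$ enclose the same area. When this area is finite, they must meet.

To count the crossings, we use the following condition.

**(C)** The density $f$ of $e_1$ is positive and continuously differentiable, and $\eta(t)=-tf'(t)/f(t)$ is strictly increasing on $(0,\infty)$.

It holds for Gaussian innovations, where $\eta(t)=t^2$. It also holds for multivariate Student innovations with $\nu>0$ degrees of freedom, where $\eta(t)=(\nu+1)t^2/(\nu+t^2)$.

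**Theorem 2.** *Assume (C), and let $\lambda_i>\lambda_j$.*

*(i) If $\mathbb E|e_1|=\infty$, the pair $(i,j)$ is correctly ranked at every $r\in(0,1)$.*

*(ii) If $\mathbb E|e_1|<\infty$, there is a number $r_{ij}\in(0,1)$ such that the pair is correctly ranked for $0<r<r_{ij}$ and reversed for $r_{ij}<r<1$.*

*(iii) In case (ii), $\lambda_i>\lambda_j>\lambda_l$ implies $r_{jl}<r_{il}<r_{ij}$.*

For Student innovations, a reversal therefore occurs exactly when $\nu>1$. The proof rests on the observation that the $p$ distribution functions in (3) are, up to a common factor, translates of the single function

$$
G(y)=y^{-1/2}\prod_{l=1}^p\left(1+\frac{\lambda_l}{y}\right)^{-1/2}. \tag{4}
$$

The analogue of average value-at-risk along $\mathbf v_i$ is $(1-r)^{-1}\int_r^1q_i$. Since the curves have equal areas and cross once, this quantity never ranks correctly.

**Corollary 1.** *In case (ii) of Theorem 2, $\int_r^1q_i<\int_r^1q_j$ for every $r\in(0,1)$.*

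### 3.3. Sharp reversal levels for Gaussian innovations

Let $z_*=1.545\ldots$ be the positive root of $I_0(z)=(1+1/z)I_1(z)$, which is shown in the Appendix to be unique. Put

$$
r_*=\sqrt{\frac{\pi z_*}{2}}\;e^{-z_*}\{I_0(z_*)+I_1(z_*)\}=0.9035\ldots
$$

The following is our main result.

**Theorem 3.** *Let $\mathbf e$ be standard Gaussian. For every $p\ge2$ and every positive definite $\Sigma$:*

*(i) $r_{1j}>\sqrt{2/3}$ whenever $\lambda_1>\lambda_j$;*

*(ii) $r_{ij}<r_*$ whenever $\lambda_i>\lambda_j$.*

*(iii) Both constants are optimal, and there is no positive universal lower bound for the other pairs. Specifically,*

$$
\begin{aligned}
r_{12}&\to\sqrt{2/3} &&\text{for }\Sigma=\operatorname{diag}(2,1,\dots,1),\quad p\to\infty,\\
r_{12}&\to r_* &&\text{for }\Sigma=\operatorname{diag}(1+\varepsilon,1-\varepsilon),\quad \varepsilon\downarrow0,\\
r_{23}&\to0 &&\text{for }\Sigma=\operatorname{diag}(K,2,1),\quad K\to\infty.
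\end{aligned}
$$

In terms of confidence levels, the most volatile axis is ranked first whenever

$$
\tfrac12<\tau\le\tfrac12+\tfrac1{\sqrt6}=0.9082\ldots,
$$

and all pairs are reversed whenever

$$
\tau\ge\tau_*:=\tfrac12(1+r_*)=0.9517\ldots
$$

The last limit in (iii) shows that a strong common factor can reverse the remaining axes at levels arbitrarily close to the median.

The proof uses one comparison lemma in two directions. It reduces (i) to a family of beta integrals, and (ii) to the bivariate case.

### 3.4. Response to dependence

We now fix the margins and strengthen the dependence. Let $\mathbf 1=(1,\dots,1)^\top$, and let $\Gamma$ be a positive definite correlation matrix with equal row sums. This includes all equicorrelation matrices, and so all bivariate ones. For $0\le\theta<1$, consider losses

$$
\mathbf Y\sim\mathcal N_p\big(\mathbf 0,\ (1-\theta)\Gamma+\theta\,\mathbf 1\mathbf 1^\top\big).
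$$

Every pairwise correlation increases with $\theta$. In the direction of simultaneous losses, the geometric value-at-risk has equal coordinates:

$$
Q\big((2\tau-1)\mathbf 1/\sqrt p\big)=\mathrm{GVaR}_\tau(\theta)\,\mathbf 1 .
$$

**Theorem 4.** *For every $p\ge2$, every such $\Gamma$ and every $\tau\in[0.975,1)$, the function $\theta\mapsto\mathrm{GVaR}_\tau(\theta)$ is strictly decreasing on $[0,1)$. It tends to $\Phi^{-1}(\tau)$ as $\theta\uparrow1$.*

We do not claim that $0.975$ is optimal. The next section shows that it cannot be replaced by any number below $\tau_*$.

## 4. Application

Consider two standardized Gaussian losses with correlation $\varrho$. Their covariance matrix has eigenvalues $1\pm\varrho$. The table gives the common coordinate of their geometric value-at-risk, computed from (A.7) and (A.10) and rounded to two decimals.

| $\tau$ | $\varrho\downarrow-1$ | $\varrho=0$ | $\varrho\uparrow1$ |
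|---|---|---|---|
| 0.95 | 1.82 | 1.73 | 1.64 |
| 0.975 | 2.84 | 2.34 | 1.96 |
| 0.99 | 4.79 | 3.59 | 2.33 |

At 99%, a perfectly hedged pair is assigned about twice the value-at-risk of a pair that always loses together.

The derivative with respect to $\varrho$ at $\varrho=0$ has the sign of the quantity $M_1$ in the proof of Theorem 3(ii). It is positive for $\frac12<\tau<\tau_*$, zero at $\tau_*$, and negative above $\tau_*$. The customary level of 95% is thus very close to the level at which the measure has no first-order response to emerging correlation.

The inequalities in Theorems 2–4 are strict and concern population quantities. Any estimator that is consistent at the relevant indices reproduces them with probability tending to one.

## 5. Conclusions

For Gaussian innovations in model (1), geometric quantiles put the most volatile axis first at the 90% level and last at the 96% level, in every dimension. For the correlation structures of Theorem 4, they also move inward at 97.5% and above when dependence strengthens. A fall in the geometric value-at-risk during a crisis can therefore be caused by rising correlation.

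Our results concern principal directions, and the numerical constants are specific to the Gaussian law. The optimal window for Student innovations and the optimal level in Theorem 4 remain open.

## Appendix A. Proofs

By equivariance, we take $\mu=\mathbf 0$ and $\Sigma$ diagonal. We repeatedly use the simplest case of variation diminishing, and its mirror image.

**(T)** Suppose that $D\le0$ to the left of $y_0$, that $D\ge0$ to the right of $y_0$, and that $D$ is not almost everywhere zero. If $\int D\ge0$ and $m$ is positive and strictly increasing, then $\int mD>0$.

This holds because $(m-m(y_0))D\ge0$.

### Proof of Theorem 1

Let $\xi$ be an independent standard Gaussian vector. For $\mathbf y\ne\mathbf 0$,

$$
\mathbf y/\|\mathbf y\|=\sqrt{\pi/2}\;\mathbb E[\xi\operatorname{sign}\langle\xi,\mathbf y\rangle].
$$

Given $\xi$, the variable $\langle\xi,\mathbf Y\rangle$ has the law of $e_1\sqrt{\xi^\top\Sigma\xi}$. By reflection symmetry, the left side of (2) at $\mathbf q=x\mathbf v_i$, $x>0$, is therefore $F_i(x)\mathbf v_i$, where

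$$
F_i(x)=\sqrt{\pi/2}\;\mathbb E\Big[|\xi_i|\,\mathbb 1\big\{|e_1|\sqrt{\xi^\top\Sigma\xi}\le x|\xi_i|\big\}\Big].
$$

Under the probability measure with density $\sqrt{\pi/2}\,|\xi_i|$, the variable $\xi_i^2$ is exponential with mean two, and the other variables keep their laws and independence. Under this measure, $V_i=\xi^\top\Sigma\xi/\xi_i^2$ satisfies

$$
\mathbb P(V_i\le\lambda_i+y)=\mathbb E\exp\Big(-\frac1{2y}\sum_{l\ne i}\lambda_l\xi_l^2\Big),
$$

which is (3). Hence $F_i$ is the distribution function of $|e_1|\sqrt{V_i}$. It is continuous and strictly increasing on $(0,\infty)$, and (2) gives $q_i=F_i^{-1}$. Finally,

$$
\int_0^1q_i=\mathbb E\big[|e_1|\sqrt{V_i}\big]=\sqrt{\pi/2}\;\mathbb E|\langle\xi,\mathbf Y\rangle|=\mathbb E\|\mathbf Y\|.\qquad\square
$$

### Proof of Theorem 2

Set $G(y)=0$ for $y\le0$. Then (3) reads $\mathbb P(V_i\le y)=\sqrt y\,G(y-\lambda_i)$. Substituting $y=x^2/t^2$ in $F_i(x)=\int_0^\infty2f(t)\,\mathbb P(V_i\le x^2/t^2)\,dt$ gives

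$$
F_i(x)=\Psi_x(\lambda_i),\qquad
\Psi_x(\lambda)=\int_0^\infty G(y)\,k_x(y+\lambda)\,dy,\qquad
k_x(y)=\frac xy\,f\Big(\frac{x}{\sqrt y}\Big). \tag{A.1}
$$

Both of the functions

$$
\frac{yG'(y)}{G(y)}=-\frac12+\frac12\sum_l\frac{\lambda_l}{y+\lambda_l},\qquad
\frac{yk_x'(y)}{k_x(y)}=-1+\frac12\,\eta\Big(\frac x{\sqrt y}\Big) \tag{A.2}
$$

are strictly decreasing in $y$. In particular, $G$ increases strictly from $G(0)=0$ to a mode $y_G$, and then decreases strictly. Write $a=\lambda_i$ and $b=\lambda_j$.

*(i)* If $\eta$ ever reached $2$, then $f(t)=O(t^{-2-c})$ for some $c>0$, and the mean would be finite. So $\eta<2$, and $k_x$ is strictly decreasing. By (A.1), $F_i<F_j$ on $(0,\infty)$.

*(ii)* The function $D(y)=G(y-a)-G(y-b)$ is negative on $(b,b+y_G]$, strictly increasing on $[b+y_G,a+y_G]$, and positive from $a+y_G$ on. Also $F_i(x)-F_j(x)=\int Dk_x$. For $x'>x$, the ratio $k_{x'}/k_x$ is strictly increasing by (A.2). By (T),

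$$
F_i(x)\ge F_j(x)\quad\Longrightarrow\quad F_i(x')>F_j(x')\ \text{ for all }x'>x .
$$

Theorem 1 gives $\int_0^\infty(F_i-F_j)=0$. Thus $F_i-F_j$ has exactly one positive zero $x_{ij}$, where it changes from negative to positive. Take $r_{ij}=F_i(x_{ij})$.

*(iii)* We first show that

$$
\Psi_x(\lambda)>\min\{\Psi_x(\lambda'),\Psi_x(\lambda'')\}\qquad\text{for }0<\lambda'<\lambda<\lambda''. \tag{A.3}
$$

It suffices to prove that $\Psi_x''<0$ at every critical point $\lambda$. Put

$$
u(y)=\frac{G'(y)}{G(y)},\qquad v(y)=\frac{k_x'(y+\lambda)}{k_x(y+\lambda)},\qquad d\omega=G(y)k_x(y+\lambda)\,dy .
$$

The derivative $G'$ is integrable, and $k_x(y)=O(y^{-1})$, $k_x'(y)=O(y^{-2})$ at infinity. Differentiation and integration by parts give

$$
\Psi_x'(\lambda)=\int v\,d\omega=-\int u\,d\omega,\qquad \Psi_x''(\lambda)=-\int uv\,d\omega .
$$

At a critical point, $u$ and $v$ both integrate to zero. By (A.2), each is positive and strictly decreasing up to its unique zero, and negative afterwards. By symmetry, assume that the zero $y_0$ of $v$ is not larger than that of $u$. Then $(u-u(y_0))v>0$ except at $y_0$, so $\int uv\,d\omega>0$. This proves (A.3).

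At $x=x_{il}$, (A.3) gives $F_j(x)>F_i(x)=F_l(x)=r_{il}$. So at level $r_{il}$, the pair $(i,j)$ is correctly ranked and the pair $(j,l)$ is reversed. $\square$

### Two lemmas for Theorem 3

From now on $\mathbf e$ is Gaussian, $S\sim\chi_1^2$, and $N(t)=2\Phi(t)-1$. Let $a=\lambda_i>b=\lambda_j$ and $\delta=a-b$. Evaluating at $x$ is the same as evaluating at $1$ with covariance $\Sigma/x^2$.

For $0\le s<1/\delta$, define

$$
\Lambda(s)=\frac{k_1(1/s-\delta)}{k_1(1/s)}=\frac1{1-\delta s}\exp\Big(-\frac{\delta s^2}{2(1-\delta s)}\Big),\qquad g=1-\Lambda .
$$

For a bounded function $w$ on $[0,1/\delta)$, extended by zero, put

$$
A(w)=\mathbb E\,w(S),\qquad B(w)=\mathbb E[w(S)\Lambda(S)] .
$$

By (3) and (A.1), we have $F_i(1)=A(w)$ and $F_j(1)=B(w)$ for

$$
w(s)=\mathbb P(V_i\le1/s)=\prod_{l\ne i}\Big(1+\frac{\lambda_ls}{1-as}\Big)^{-1/2}\,\mathbb 1\{s<1/a\}. \tag{A.4}
$$

The derivative of $\log\Lambda$ has the sign of $2-2\delta s-2s+\delta s^2$, which decreases from $2$ to $-1/\delta$. Hence $g$ first decreases strictly from $0$ and then increases strictly to $g(1/\delta):=1$. Let $s_1$ be its positive zero.

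A function is called quasi-concave if its superlevel sets are intervals.

**Lemma 1.** *Let $\tilde w$ and $w=h\tilde w$ be bounded and nonnegative, with $\tilde w>0$ near zero. Suppose that $h\ge0$ is quasi-concave and $h(0)=h(0+)=1$. If $A(w)\ge B(w)$ and $A(\tilde w)\le B(\tilde w)$, then $A(w)\ge A(\tilde w)$ and $B(w)\ge B(\tilde w)$.*

*Proof.* The hypothesis says that $\mathbb E[\tilde wg]\le0\le\mathbb E[wg]$. If $h(s_1)<1$, quasi-concavity gives $(h-h(s_1))g\le0$, with strict inequality for small $s>0$. Then $\mathbb E[wg]<h(s_1)\mathbb E[\tilde wg]\le0$, a contradiction.

Thus $s_0=\sup\{s:h(s)\ge1\}$ satisfies $s_0\ge s_1$. It follows that $0\le g(s_0)\le1$ and $(h-1)(g-g(s_0))\le0$. Therefore

$$
0\le\mathbb E[(w-\tilde w)g]\le g(s_0)\{A(w)-A(\tilde w)\},
$$

and the second inequality is strict unless $w=\tilde w$ almost everywhere. This gives $A(w)\ge A(\tilde w)$. It also gives $B(w)-B(\tilde w)\ge(1-g(s_0))\{A(w)-A(\tilde w)\}\ge0$. $\square$

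**Lemma 2.** *Let $\tilde w(s)=(1-\delta s)^\kappa$ on $[0,1/\delta)$, where*

$$
\kappa=\max\Big\{0,\ \frac{1+\delta-4\delta^2}{4\delta(1+2\delta)}\Big\}.
$$

*Then $A(\tilde w)<B(\tilde w)$. If $\delta\le\delta_0:=(1+\sqrt{17})/8$, then also $B(\tilde w)>\sqrt{2/3}$.*

*Proof.* The change of variable $s\mapsto s/(1-\delta s)$ gives $B(\tilde w)=\mathbb E(1+\delta S)^{-\kappa-1/2}$. With $\zeta=1/(2\delta)$, we therefore have

$$
A(\tilde w)=\sqrt{\frac\zeta\pi}\int_0^1\alpha(s)\,ds,\qquad
B(\tilde w)=\sqrt{\frac\zeta\pi}\int_0^\infty\sigma^{-1/2}(1+\sigma)^{-\kappa-1/2}e^{-\zeta\sigma}\,d\sigma, \tag{A.5}
$$

where $\alpha(s)=s^{-1/2}(1-s)^\kappa e^{-\zeta s}$.

For $\delta\ge\delta_0$ we have $\kappa=0$, and the integrand of $B-A$ changes sign once, from negative to positive. By (T), the inequality $A<B$ at $\delta_0$ implies it for all larger $\delta$. So assume $\delta\le\delta_0$. Then

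$$
\zeta>\frac34,\qquad 2\kappa+\frac12=\zeta-\gamma,\qquad\text{where }\gamma=\frac1{2+2\zeta}.
$$

*Step 1: the bound on $B$.* Put $y=2\delta/3$. We have $\mathbb ES^2=3$ and $\mathbb ES^3=15$. Jensen's inequality for the weight $S^2v$ gives

$$
y-\mathbb E\log(1+yS)=y^2\,\mathbb E\int_0^1\frac{S^2v\,dv}{1+yvS}\ge\frac{3y^2/2}{1+10y/3}.
$$

Equivalently, $\mathbb E\log(1+yS)\le y(9+11\delta)/(9+20\delta)$. Rescaling $S$ by $2/3$ yields

$$
B(\tilde w)=\sqrt{2/3}\;\mathbb E\exp\{S/6-(\kappa+\tfrac12)\log(1+yS)\}.
$$

The mean of the exponent is at least

$$
\frac16\Big[1-\frac{(1+3\delta)(9+11\delta)}{(1+2\delta)(9+20\delta)}\Big]=\frac{7\delta^2}{6(1+2\delta)(9+20\delta)}>0 .
$$

Jensen's inequality now gives $B(\tilde w)>\sqrt{2/3}$.

*Step 2: a change of variable.* Match $s\in(0,1)$ with $\sigma\in(0,\infty)$ through

$$
s-\tfrac12\log(1-s)=\sigma+\tfrac12\log(1+\sigma)=:t .
$$

Then $d=\sigma-s$ is positive and $(1-s)(1+\sigma)=e^{-2d}$. Substituting in (A.5) gives

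$$
B-A=\sqrt{\frac\zeta\pi}\int_0^1\alpha\,\big(e^{L-\gamma d}-1\big)\,ds, \tag{A.6}
$$

where

$$
L=\frac12\log\frac s\sigma+\frac34\log\frac{1+\sigma}{1-s}+\log\frac{3-2s}{3+2\sigma}.
$$

We claim that $L>sd/2$. Both sides tend to zero as $t\downarrow0$, so it suffices to compare their derivatives in $t$, which we denote by dots. Put

$$
m=\frac1{3-2s},\quad n=\frac1{3+2\sigma},\quad J=1-e^{-2d},\quad P=s\sigma=d+J,\quad \Delta=\frac1{mn}=9+2d-4J .
$$

Then $\dot s=1-m$ and $\dot\sigma=1-n$. Also $m+n=(6+2d)/\Delta$ and $m-n=2(s+\sigma)/\Delta$. Differentiation gives

$$
\dot L=\frac d{3P}-\frac56(m+n)+2(m^2+n^2).
$$

Since $(s+\sigma)^2=d^2+4P$, this becomes

$$
\Delta\dot L=\frac{d(3+2d)}P-1-3d+\frac{8(d^2+4P)}\Delta .
$$

We use the elementary bounds $2d/(1+2d)\le J\le2d/(1+d)$ and $2de^{-2d}\le J$. The upper bound on $J$ gives

$$
\frac{d(3+2d)}{P}\ge\frac{(3+2d)(1+d)}{3+d}\ge1+\frac{4d}3 .
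$$

On the other side,

$$
\Delta\,(\dot sd+s\dot d)=2(1-s)(3+2\sigma)d+2s(s+\sigma)\le6de^{-2d}+4P\le4d+7J .
$$

Combining these inequalities,

$$
\begin{aligned}
\Delta^2\Big(\dot L-\frac{\dot sd+s\dot d}2\Big)
&\ge8(d^2+4d+4J)-\Big(\frac{11d}3+\frac{7J}2\Big)(9+2d-4J)\\
&=\frac23d^2+14J^2+\frac{20}3dJ+\Big\{\frac{(1+2d)J}2-d\Big\}>0 .
\end{aligned}
$$

This proves the claim.

*Step 3: conclusion.* By (A.6) and $e^x-1\ge x$, it is enough to show that the mean of $s$ under the weight $\alpha(s)d(s)$ is at least $2\gamma$. As a function of $s$,

$$
d'(s)=\frac{2s+d}{2e^{-2d}+1-s}.
$$

The numerator increases and the denominator decreases. So $d$ is convex and $d/s$ increases. The same formula then shows that $d'(s)/s$ increases, and hence so does $d/s^2$.

The function $e^{-\zeta s}(1-s)^{-\zeta}$ also increases. The weight is therefore an increasing multiple of the beta weight $s^{3/2}(1-s)^{\kappa+\zeta}$, and its mean is at least

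$$
\frac{5/2}{7/2+\kappa+\zeta}\ge\frac{10}{13+6\zeta}\ge\frac1{1+\zeta}=2\gamma .
$$

The last inequality uses $\zeta\ge3/4$. $\square$

### Proof of Theorem 3(i)

Scale $\Sigma$ so that $x_{1j}=1$. The function $w$ in (A.4), with $a=\lambda_1$, then satisfies $A(w)=B(w)=r_{1j}$. Let $\tilde w$ be as in Lemma 2 and let $h=w/\tilde w$. On $[0,1/a)$,

$$
(1-\delta s)(\log h)'(s)=\kappa\delta-\frac12\,\frac{1-\delta s}{1-as}\sum_{l\ne1}\frac{\lambda_l}{1-(a-\lambda_l)s}.
$$

The right side is decreasing, because $\delta<a$ and $\lambda_l\le a$. Also $h=0$ beyond $1/a$. Thus $h$ is quasi-concave, and Lemma 1 applies.

If $\delta>\delta_0$, then $\tilde w=1>w$ on $(0,1/\delta)$, which contradicts $A(w)\ge A(\tilde w)$. So $\delta\le\delta_0$, and $r_{1j}=B(w)\ge B(\tilde w)>\sqrt{2/3}$. $\square$

### Proof of Theorem 3(ii)

*Step 1: reduction to $p=2$.* Let $p\ge3$ and scale so that $x_{ij}=1$. Put $\sigma=s/(1-\delta s)$ and $w_\beta(s)=(1-\beta\sigma)_+^{1/2}$. This is the function (A.4) for the bivariate covariance $\operatorname{diag}(\beta+\delta,\beta)$. For the given $\Sigma$ and $\sigma<1/b$,

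$$
w^2=(1-b\sigma)\,R\Big(\frac\sigma{1-b\sigma}\Big),\qquad R(t)=\prod_{l\ne i,j}(1+\lambda_lt)^{-1}.
$$

Since $w_b/w$ is strictly increasing and $\mathbb E[wg]=0$, (T) gives $\mathbb E[w_bg]>0$. For large $\beta$, the support of $w_\beta$ lies in $[0,s_1]$, so $\mathbb E[w_\beta g]<0$. By continuity, $A(w_\beta)=B(w_\beta)$ for some $\beta>b$. This common value is a bivariate reversal level.

The function $R$ is log-convex, hence convex. Its perspective $w^2$ is therefore convex in $\sigma$. For $c>0$, the set where $1-\beta\sigma\ge cw^2$ is then an interval. So $w_\beta/w$, extended by zero, is quasi-concave. Lemma 1, applied to the pair $(w_\beta,w)$, gives $r_{ij}=A(w)\le A(w_\beta)$.

It remains to treat $p=2$. For each ratio $\lambda_2/\lambda_1\in(0,1)$, it suffices to find an $x$ with

$$
F_2(x)<F_1(x)\quad\text{and}\quad F_2(x)<r_*, \tag{$*$}
$$

since then $x>x_{12}$ and $r_{12}<F_2(x)$.

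*Step 2: a power series.* Let $\Sigma=\operatorname{diag}(1+\varepsilon,1-\varepsilon)$ and $x=2\sqrt z$. Let $U$ be uniform on $(0,1)$, and put

$$
C=1-2U^2,\qquad T=x\sqrt{1-U^2}=\sqrt{2z(1+C)} .
$$

By (3), $V_1$ has the law of $(1+\varepsilon C)/(1-U^2)$. Thus $F_1(x)=H(\varepsilon)$ and $F_2(x)=H(-\varepsilon)$, where

$$
H(\varepsilon)=\mathbb E\,N\Big(\frac T{\sqrt{1+\varepsilon C}}\Big)=\sum_{n\ge0}c_n\varepsilon^n,\qquad|\varepsilon|<1 .
$$

Let $\mathrm{He}_k$ be the probabilists' Hermite polynomials. The heat equation gives

$$
c_n=-\frac{\mathbb E[C^n\,2\phi(T)\,\mathrm{He}_{2n-1}(T)]}{2^nn!},\qquad n\ge1 .
$$

Define

$$
M_k=\mathbb E[C^k\,2T\phi(T)]=\sqrt{\frac z{2\pi}}\int_{-1}^1c^k\sqrt{\frac{1+c}{1-c}}\;e^{-z(1+c)}\,dc .
$$

The integral representation of $I_0$ yields

$$
M_0=\sqrt{\pi z/2}\;e^{-z}(I_0-I_1),\qquad M_1=\sqrt{\pi z/2}\;e^{-z}\{I_0-(1+1/z)I_1\}.
$$

Moreover,

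$$
c_0=\sqrt{\pi z/2}\;e^{-z}\{I_0(z)+I_1(z)\}, \tag{A.7}
$$

because both sides vanish at $z=0$ and have derivative $M_0/(2z)$.

The ratio $M_1/M_0$ is strictly decreasing in $z$, since its derivative is minus a variance. The Bessel series show that $I_0-(1+1/z)I_1$ exceeds $2\cdot10^{-5}$ at $z=1.545$ and is below $-2\cdot10^{-4}$ at $z=1.546$. So $z_*$ is unique and lies between these two points. Evaluating (A.7) at $1.545$ gives $r_*>0.9035$.

For the rest of this proof, take $z=z_*$. Then $c_0=r_*$, $c_1=-M_1/2=0$ and $M_0=r_*/(2z+1)$. Integrating the derivative of $c^k(1+c)^{3/2}(1-c)^{1/2}e^{-zc}$ gives

$$
zM_{k+2}=(k+2)M_{k+1}+(z-1)M_k-kM_{k-1}.
$$

Hence

$$
\frac{(M_2,M_3,M_4,M_5)}{M_0}=\Big(\frac{z-1}z,\ \frac{2z-3}{z^2},\ \frac{z^3-2z^2+9z-12}{z^3},\ \frac{4z^3-12z^2+48z-60}{z^4}\Big).
$$

Using $\mathrm{He}_3(t)=t^3-3t$ and $\mathrm{He}_5(t)=t^5-10t^3+15t$, we obtain

$$
\begin{aligned}
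c_2&=-M_0\,\frac{(2z-3)(z+1)}{8z}<-0.004,\\
c_3&=M_0\,\frac{45-6z-12z^2+12z^3-8z^4}{48z^2}>0.0109 .
\end{aligned} \tag{A.8}
$$

*Step 3: the remaining coefficients.* Let $n\ge4$. The function $y(t)=e^{-t^2/4}\mathrm{He}_{2n-1}(t)$ solves

$$
y''+(2n-\tfrac12-t^2/4)\,y=0 .
$$

So $y'^2+(2n-\frac12-t^2/4)y^2$ decreases on $t\ge0$ from its initial value $((2n-1)!!)^2$. Since $T^2/4\le z<1.55$, it follows that

$$
|c_n|\le\sqrt{\frac2\pi}\,\frac{b_n}{\sqrt{2n-2.05}}\int_0^1|1-2u^2|^ne^{-z(1-u^2)}\,du,\qquad b_n=4^{-n}\binom{2n}n .
$$

By convexity, $e^{-z(1-u^2)}\le0.22+0.78u^2$. The part of the integral over $[0,1/\sqrt2]$ is therefore at most

$$
\frac{0.22+0.78/(4n+6)}{\sqrt2\,(2n+1)\,b_n}\le\frac{0.181}{(2n+1)\,b_n}.
$$

On $[1/\sqrt2,1]$ we have $0.22+0.78u^2\le u$, so that part is at most $1/(4n+4)$. Thus

$$
|c_n|\le B_n:=\sqrt{\frac{2}{\pi(2n-2.05)}}\,\Big(\frac{0.181}{2n+1}+\frac{b_n}{4n+4}\Big). \tag{A.9}
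$$

The sequence $B_n$ decreases, and $B_4<0.0111$, $B_5<0.0076$, $B_7<0.0043$. By (A.8) and (A.9),

$$
\frac{H(\varepsilon)-H(-\varepsilon)}{2\varepsilon^3}\ge0.0109-0.0076\,\varepsilon^2-\frac{0.0043\,\varepsilon^4}{1-\varepsilon^2}>0\qquad(0<\varepsilon\le0.8),
$$

$$
\frac{r_*-H(-\varepsilon)}{\varepsilon^3}\ge\frac{0.004}\varepsilon+0.0109-0.0111\,\varepsilon-\frac{0.0076\,\varepsilon^2}{1-\varepsilon}>0\qquad(0<\varepsilon\le0.65).
$$

Both lower bounds decrease in $\varepsilon$, and at the right endpoints they exceed $0.001$ and $0.0006$, respectively. This proves $(*)$ for $\varepsilon\le0.65$.

*Step 4: the range $0.65\le\varepsilon\le0.8$.* Only $F_2(x)<r_*$ is missing. By (3), the inequality $(1-t)_+\le e^{-t}$ and a rescaling of $S$,

$$
F_2(x)=\mathbb E\sqrt{\frac{(1-(1-\varepsilon)S/x^2)_+}{1+2\varepsilon S/x^2}}\le\mathbb E\frac x{\sqrt{x^2+1-\varepsilon+2\varepsilon S}}=:W(\varepsilon).
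$$

A hyperbolic substitution gives, for $c,c'>0$,

$$
\mathbb E(c+c'S)^{-1/2}=(2\pi c')^{-1/2}\,e^{c/(4c')}K_0\big(c/(4c')\big). \tag{A.10}
$$

The next two quantities increase with $x$. Evaluating them by (A.10) at $x^2=4\times1.546$ gives

$$
W(0.65)<0.902,\qquad \mathbb E(1+1.8\,S/x^2)^{-1/2}<0.9031 . \tag{A.11}
$$

The second bound implies $W(1)<0.9031$. Since $W$ is convex, $W<r_*$ on $[0.65,1]$.

*Step 5: ratios below $1/9$.* Take $\Sigma=\operatorname{diag}(1.8,b)$ with $0<b<0.2$, and the same $x$. By (3) and (A.11),

$$
F_2(x)\le\mathbb E(1+1.8\,S/x^2)^{-1/2}<r_* .
$$

Let $G^\circ$ and $\Psi^\circ$ be the functions (4) and (A.1) for $\operatorname{diag}(1.8,0.2)$. Step 3 at $\varepsilon=0.8$ gives $\Psi^\circ(1.8)>\Psi^\circ(0.2)$. By (A.3), $\Psi^\circ(0.2)>\Psi^\circ(b)$. Hence

$$
\int_0^\infty G^\circ(y)\{k_x(y+1.8)-k_x(y+b)\}\,dy>0 .
$$

Since $k_x$ is strictly unimodal, the expression in braces changes sign at most once, from positive to negative. The ratio $G/G^\circ=\sqrt{(y+0.2)/(y+b)}$ is strictly decreasing. By (T), the integral stays positive when $G$ replaces $G^\circ$. This says $F_1(x)>F_2(x)$, so $(*)$ holds for every ratio. $\square$

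### Proof of Theorem 3(iii)

Fix $z<z_*$ in Step 2 above. Then $H'(0)=-M_1/2<0$, so $F_1(x)<F_2(x)$ for small $\varepsilon$. Hence $\liminf r_{12}\ge c_0(z)$. Letting $z\uparrow z_*$ and using (ii) proves the bivariate limit.

In the other two examples, take $x=1$, $a=2\delta$ and $b=\delta\to0$. Then $g(s)/\delta\to(s^2-2s)/2$. On the support of $w$ we have $|g(s)|/\delta\le4s+2s^2$, so dominated convergence applies.

For $\Sigma=(c/p)\operatorname{diag}(2,1,\dots,1)$, the function (A.4) tends to $e^{-cs/2}$. Therefore

$$
F_1(1)\to(1+c)^{-1/2},\qquad\frac{F_1(1)-F_2(1)}\delta\to\frac{1-2c}{2(1+c)^{5/2}} .
$$

For $c<1/2$, this gives $\limsup r_{12}\le(1+c)^{-1/2}$. Let $c\uparrow1/2$ and use (i).

For $\Sigma=\operatorname{diag}(c,2\delta,\delta)$ and the pair $(2,3)$, the function (A.4) tends to $(1+cs)^{-1/2}$. We have $\mathbb E[(S^2-2S)S^{-1/2}]=0$, and $s/(1+cs)$ is strictly increasing. By (T),

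$$
\mathbb E\big[(S^2-2S)(1+cS)^{-1/2}\big]>0 .
$$

Thus $\limsup_{K\to\infty}r_{23}\le\mathbb E(1+cS)^{-1/2}$ for every $c>0$. Let $c\to\infty$. $\square$

### Proof of Theorem 4

The covariance matrix has trace $p$ and eigenvector $\mathbf 1$. Write the corresponding eigenvalue as $p(1-\beta)$ and the others as $p\beta\omega_l$, where $\sum_l\omega_l=1$. The weights $\omega_l>0$ do not depend on $\theta$, and $\beta=(1-\theta)\beta_0$ for some $\beta_0\in(0,1)$.

Let $X$ have distribution function $\prod_l(1+\omega_l/y)^{-1/2}$ on $y>0$, and put $T=1/\{1+\beta(X-1)\}$. By Theorem 1, $\mathrm{GVaR}_\tau(\theta)$ is the solution $q$ of $\mathbb E\,N(q\sqrt T)=2\tau-1$. Differentiation gives

$$
\frac\partial{\partial\beta}\,\mathbb E\,N(q\sqrt T)=-\frac q{\beta\sqrt{2\pi}}\;\mathbb E\,\ell(T),\qquad
\ell(t)=\sqrt t\,(1-t)\,e^{-q^2t/2}.
$$

We show that $\mathbb E\,\ell(T)>0$ whenever $q^2\ge3.84$. By (T), it suffices to take $q^2/2=1.92$.

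*The positive part.* For $y\ge1$, the density of $X$ satisfies

$$
\begin{aligned}
\frac1{2y^2}\sum_l\frac{\omega_l}{1+\omega_l/y}\,\prod_l\Big(1+\frac{\omega_l}y\Big)^{-1/2}
&\ge\frac1{2y^2}\prod_l\Big(1+\frac{\omega_l}y\Big)^{-\omega_l-1/2}\\
&\ge\frac1{2y^2}\Big(1+\frac1y\Big)^{-3/2}\ge\frac1{2(y+3/4)^2}.
\end{aligned}
$$

The first and last steps use the weighted arithmetic–geometric mean inequality. The middle step uses that $\omega\mapsto(\omega+\frac12)\log(1+\omega/y)$ is convex and vanishes at zero.

Consequently, the density of $T$ on $(0,1)$ is at least $\frac\beta2(1-t+7\beta t/4)^{-2}$. The weight $\sqrt t\,(1-t)$ on $(0,1)$ has mass $4/15$ and mean $3/7$. Jensen's inequality for the convex function $e^{-1.92t}(1-t+7\beta t/4)^{-2}$ gives

$$
\mathbb E\,\ell(T)_+\ge\frac{0.0585\,\beta}{(4/7+3\beta/4)^2}. \tag{A.12}
$$

*The negative part.* Since $\prod_l(1+\omega_l/y)\ge1+1/y$, we have $\mathbb P(X\le y)\le\sqrt{y/(1+y)}$. Hence

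$$
\mathbb P(X<1)\le2^{-1/2},\qquad\mathbb E(1-X)_+\le\sqrt2-\log(1+\sqrt2)<0.533 .
$$

On the event $T>1$,

$$
-\ell(T)=\beta(1-X)\,T^{3/2}e^{-1.92T}\le\beta(1-X)\,e^{-1.92}.
$$

Also, $-\ell$ attains its maximum at the larger root of $3.84t^2-6.84t+1$, where its value is below $0.0352$. Therefore

$$
\mathbb E\,\ell(T)_-<\min\{0.079\,\beta,\ 0.025\}.
$$

For $\beta\le1/3$, the right side of (A.12) exceeds $0.086\,\beta$. On $[1/3,1]$ it is unimodal, and it exceeds $0.028$ at both endpoints. In either case $\mathbb E\,\ell(T)>0$.

So for $q^2\ge3.84$, the quantity $\mathbb E\,N(q\sqrt T)$ strictly decreases in $\beta$, from the limit $N(q)$ at $\beta=0$. If $\tau\ge0.975$, then $\Phi^{-1}(\tau)^2>3.84$. The solution of $\mathbb E\,N(q\sqrt T)=2\tau-1$ therefore exceeds $\Phi^{-1}(\tau)$, increases strictly with $\beta$, and tends to $\Phi^{-1}(\tau)$ as $\beta\downarrow0$. Since $\beta=(1-\theta)\beta_0$, the theorem follows. $\square$
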